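\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{assm}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pj}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\si}{\sigma}
\newcommand{\amx}{a_{\max}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\wh}{\widehat}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\Cost}{\mathsf{Cost}}
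\allowdisplaybreaks

\title{Sampling the Continuous Random Energy Model from Leaf Queries: Sharp Exponents at High Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Wu showed that the Gibbs measure of the continuous random energy model (CREM) on $\{0,1\}^N$ can be sampled in total variation (TV) distance in polynomial time when $\be<\bmin$. Their algorithms read the energies of internal vertices of the underlying tree. They conjectured that the energies of the leaves, that is, the Hamiltonian itself, are enough. We prove this conjecture and determine the cost.

Let the covariance function be Lipschitz, fix $\be<\bmin$, and put $\al=(\bmin/\be)^2-1$. For every $\ga>0$ we give a sampler that queries only leaves, has TV error at most $\ep$ with probability $1-\de$ over the disorder, and runs in expected time
\[
O\big(N^2(N/\ep)^{1/\al}+N(\ep\de)^{-1/\al-\ga}\big).
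\]
For $\ep,\de\le 1/2$ that are at least inverse polynomial in $N$, we prove lower bounds for all algorithms that query only leaves. The first term is optimal up to a factor $N^{o(1)}$, and up to a constant factor if the covariance function attains its maximal slope on an interval. If the slope has a limit at the origin, the optimal second term is $N^{1+o(1)}(\ep\de)^{-1/\al_0}$, where $\al_0$ is defined like $\al$ with the initial slope in place of the maximal one.
\end{abstract}

\tableofcontents

\section{Introduction}

Derrida's random energy model \cite{Der81} and its hierarchical extensions \cite{DS88,BK04} replace the Hamiltonian of a spin glass by a Gaussian process whose correlations come from a tree. In the continuous random energy model (CREM), a configuration is a leaf, and its energy is a sum of independent increments along the path from the root. The model is a useful test case for algorithms, because their cost can be counted in oracle queries and bounded from below unconditionally.

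The samplers of \cite{HM22,Ho23,LW24} query partial sums of the increments. These sums belong to one construction of the model and are not values of its Hamiltonian. We ask what sampling costs when only the Hamiltonian can be evaluated, and we answer this question at high temperature.

\subsection{The model and the leaf oracle}

Let $\mathbb T_N=\bigcup_{n=0}^N\{0,1\}^n$ be the binary tree of depth $N$, with root $\phi$. We write $|v|$ for the depth of a vertex $v$, and $v[n]$ for its ancestor at depth $n$.

\begin{df}
Let $A:[0,1]\to[0,1]$ be non-decreasing with $A(0)=0$ and $A(1)=1$. Put $a(n)=NA(n/N)$ and $\si_n^2=a(n)-a(n-1)$. The \textbf{disorder} is a family of independent variables $Y_v\sim\mathcal N(0,\si_{|v|}^2)$, $v\ne\phi$. The \textbf{CREM} with covariance function $A$ and its \textbf{Gibbs measure} at inverse temperature $\be>0$ are
\[
X_v=\sum_{n=1}^{|v|}Y_{v[n]}\quad(v\in\mathbb T_N),\qquad
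\mu(v)=\frac{e^{\be X_v}}{\sum_{|u|=N}e^{\be X_u}}\quad(|v|=N).
\]
\end{df}

\begin{df}
A \textbf{leaf algorithm} knows $A,\be,N$ and has a random seed independent of the disorder. It adaptively queries values $X_v$ with $|v|=N$ and then outputs a leaf $\wh v$. Let $T$ be the number of queries, and let $\wh\mu$ be the law of $\wh v$ given the disorder. The algorithm is \textbf{$(\ep,\de)$-accurate} if
\[
\Pj\big(\TV(\wh\mu,\mu)\le\ep\big)\ge1-\de .
\]
We let $\Cost(N,\ep,\de)$ be the infimum of $\E T$ over all $(\ep,\de)$-accurate leaf algorithms.
\end{df}

Expected costs are averaged over the disorder and the seed. Running times charge one unit for a query, an operation on vertex labels, an operation on real numbers, or a uniform random number. Our lower bounds count only queries.

\subsection{Main results}

We work in the temperature range of \cite[Theorem 1.4]{LW24}.

\begin{assm}[High temperature]\label{a:main}
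The function $A$ is Lipschitz, its smallest Lipschitz constant is $\amx$, and
\[
0<\be<\bmin:=\sqrt{\frac{2\ln2}{\amx}}.
\]
We set $\ka=(\bmin/\be)^2>1$ and $\al=\ka-1$.
\end{assm}

Our first theorem says that leaf queries suffice in this whole range, as conjectured in \cite[Section 5]{LW24}.

\begin{thm}[Sampling from leaf queries]\label{t:upper}
Suppose that Assumption~\ref{a:main} holds, and let $\ga>0$. There is $C=C(\ka,\ga)$ such that for all $N\ge2$ and $\ep,\de\in(0,\frac12]$, Algorithm~\ref{alg:main} with suitable parameters is an $(\ep,\de)$-accurate leaf algorithm with expected running time at most
\[
B=C\Big[N^2\Big(\frac N\ep\Big)^{1/\al}+N\Big(\frac1{\ep\de}\Big)^{1/\al+\ga}\Big].
\]
Its running time never exceeds $B/\ep$.
\end{thm}

The second theorem identifies the optimal exponents. We say that $A$ has \textbf{initial slope} $a_0$ if $(A(y)-A(x))/(y-x)\to a_0$ as $x<y$ both tend to $0$. An initial slope exists if $A$ is concave, or continuously differentiable near $0$. In that case we put
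\[
\ka_0=\frac{2\ln 2}{\be^2a_0},\qquad \al_0=\ka_0-1\in[\al,\infty].
\]

\begin{thm}[Leaf-query complexity]\label{t:sharp}
Fix $A$ and $\be$ satisfying Assumption~\ref{a:main}, and fix $K\ge1$. The following hold as $N\to\infty$, uniformly over $\ep,\de\in[N^{-K},\frac12]$.
\begin{enumerate}
\item If $\de\ge1/N$, then $\Cost(N,\ep,\de)=N^{2+o(1)}(N/\ep)^{1/\al}$. If in addition $A$ has slope $\amx$ on some interval, then
\[
\Cost(N,\ep,\de)=\Theta\big(N^2(N/\ep)^{1/\al}\big).
\]
\item If $A$ has an initial slope, then
\[
\Cost(N,\ep,\de)=N^{o(1)}\big[N^2(N/\ep)^{1/\al}+N(\ep\de)^{-1/\al_0}\big].
\]
\end{enumerate}
\end{thm}

For example, take the branching random walk $A(x)=x$ and constant $\ep,\de$. For every $\be<\sqrt{2\ln2}$, the cost is $\Theta(N^{2+\be^2/(2\ln2-\be^2)})$.

\begin{rem}
Let $g=\sqrt{\ln2}\,(1-\be/\bmin)$. The Markov chain in \cite[Theorem 1.4]{LW24} uses the energies of all vertices and takes time
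\[
\Big(\frac{\amx}{\de g}\Big)^{O(\amx/g^4)}+\Big(\frac N{\ep g^{1/g}}\Big)^{O(1/g)}\ln\frac1\de .
\]
The sequential sampler there has exponent $O(\amx^2/g^8)$. Theorem~\ref{t:upper} uses a weaker oracle and has explicit exponents. Since $1/\al\le1/(2g)$, it also lowers the exponent of $1/\de$ from $O(\amx/g^4)$ to $O(1/g)$. Unlike \cite{LW24}, we do not track the constant prefactor as $g\to0$.
\end{rem}

The sampler works with estimated weights. For $|v|=n$, let $i_n=\min\{\lceil\log_2N\rceil,N-n\}$, let $v^\dagger$ be the sibling of $v$, and define
\begin{equation}\label{e:est}
\overline X_v=2^{-i_n}\sum_{u\in\{0,1\}^{i_n}}X_{vu0\cdots0},\qquad
t(v)=2^{-n}\frac{e^{\be\overline X_v}}{\E e^{\be\overline X_v}},\qquad
h(v)=t(v^\dagger),
\end{equation}
with $h(\phi)=1$. The strings are padded with zeros to length $N$, so each of these numbers costs fewer than $2N$ leaf queries.

\begin{algorithm}[ht]
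\caption{$\textsc{Trial}(u,n',M)$}\label{alg:trial}
\begin{algorithmic}[1]
\State \textbf{Input:} a vertex $u$, a depth $n'>|u|$, and a threshold $M$.
\State Declare $u$ open and set $r(u)=1/h(u)$.
\For{each open vertex $y$ with $|y|<n'$, in order of depth, and each child $x$ of $y$}
\State Set $r(x)=r(y)+1/h(x)$. Open $x$ independently with probability $r(y)/r(x)$.
\EndFor
\State Let $S$ be the sum of $t(z)r(z)$ over the open vertices $z$ of depth $n'$.
\State \textbf{Output:} if $S\le M$, each such $z$ with probability $t(z)r(z)/M$. With the remaining probability, or if $S>M$, output nothing.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Percolation sampler}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} block lengths $m_0,m_1$, thresholds $M_0,M_1$, and a time limit $B_*$; see \eqref{e:param}.
\State Set $u=\phi$.
\While{$|u|<N$}
\State Let $(m,M)=(m_0,M_0)$ if $u=\phi$, and $(m,M)=(m_1,M_1)$ otherwise.
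\State Let $n'=\min\{|u|+2m,N\}$. Repeat $\textsc{Trial}(u,n',M)$ until it outputs some $z$.
\State If $n'=N$, replace $u$ by $z$. Otherwise replace $u$ by $z[\,|u|+m\,]$.
\EndWhile
\State \textbf{Output:} $u$. If the running time reaches $B_*$ first, stop and output $0\cdots0$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} descends the tree in blocks of logarithmic length. In each block it samples $2m$ levels and keeps the first $m$. The other $m$ levels serve as a lookahead, and they also average out the noise in the estimates. Within a block, Algorithm~\ref{alg:trial} explores a percolation cluster and corrects its bias by rejection. The estimate $h(x)$ that decides whether to enter $x$ is computed below the \emph{sibling} of $x$. Its error is therefore independent of every path through $x$, and this is why the noise does not change the exponent.

Here is an informal account of that exponent. Along a Gibbs path, the normalized weight usually decays, but it rises by a factor $R$ at a rate of about $R^{-\al}$ per level. A sampler with error $\ep$ must therefore produce a rise of size $R\approx(N/\ep)^{1/\al}$ with probability about $\ep$. A given vertex starts such a rise with probability about $R^{-\ka}$, so about $\ep R^\ka=NR$ vertices have to be examined. Examining one vertex takes about $N$ leaf queries. The main point of the lower bound is that nothing is gained by sharing leaves between vertices, or by screening many vertices at low precision.

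\subsection{Background and related works}

Addario-Berry and Maillard \cite{AM20} found the algorithmic threshold for optimization in the CREM and raised the sampling problem. They also introduced the leaf oracle. In \cite[Section 4]{AM20} they adapt their greedy optimizer to it, at a cost of $N^{2+o(1)}$ queries.

Ho and Maillard \cite{HM22} gave a block-by-block sampler for the high-temperature branching random walk, with error $o(N)$ in Kullback--Leibler divergence. Ho \cite{Ho23} extended it to the CREM and located the hardness threshold for that notion of error. Lee and Wu \cite{LW24} obtained TV guarantees for $\be<\bmin$, and theirs is the closest work to ours. We take from it the use of a logarithmic lookahead, and the suggestion that averages over leaves can stand in for internal energies.

There is also a general theory of sampling a leaf from approximate subtree weights, going back to Sinclair and Jerrum \cite{SJ89}. When all weights are known within a constant factor, a nearly quadratic number of queries is sufficient, and it is necessary in the worst case \cite{GMR26}. Golowich et al.\ \cite{GCR26} analyze particle methods under average-case and heavy-tailed errors. They also place a rejection loop around a particle system, and \cite{GMR26} uses a tree-structured form of rejection sampling. Algorithm~\ref{alg:trial} belongs to this family. Its percolation is the one that Lyons \cite{Lyo92} associates with an electrical network, and $S$ is, up to scale, a Horvitz--Thompson estimator \cite{HT52}. What we need beyond these works is the exact order of the rejection error.

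Our lower bounds test the output for an unusually steep segment. This strategy is used in \cite{AM20,HM22,Ho23}; see also Pemantle \cite{Pem09}. The link between linear estimation on a tree and effective conductance is familiar from \cite{EKPS00}. We combine the two ideas through a fourth-moment bound that holds for adaptive queries.

\subsection{Notation}

We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$, and $u\wedge v$ for the deepest common ancestor. Define the normalized weights and partition functions
\[
w(v)=2^{-|v|}e^{\be X_v-\be^2a(|v|)/2},\qquad
W^v_n=\sum_{z\succeq v,\,|z|=n}\frac{w(z)}{w(v)},\qquad
F(v)=w(v)W_N^v,\qquad W=F(\phi).
\]
Thus $\E w(v)=2^{-|v|}$ and $\E W_n^v=1$, and a Gibbs sample passes through $v$ with probability $F(v)/W$. The standard Gaussian tail function is $\Pb$. The letters $c,C$ denote positive constants that may change from line to line. In Sections~\ref{s:pf} and~\ref{s:sampler} they depend only on $\ka$, $\ga$ and the order of the moment under discussion. In Section~\ref{s:lower} they may also depend on $A,\be,K$. We write $\asymp$ for equality up to such constants.

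\subsection{Structure of the paper}

Section~\ref{s:pf} collects estimates for partition functions and for their approximations from leaves. Section~\ref{s:sampler} proves Theorem~\ref{t:upper}. Section~\ref{s:lower} proves the lower bounds and completes Theorem~\ref{t:sharp}. Two elementary lemmas are proved in Appendix~\ref{s:calc}.

\section{Partition functions and their estimates from leaves}\label{s:pf}

This section supplies moment bounds and an averaging lemma, which both main proofs use. Assumption~\ref{a:main} gives
\begin{equation}\label{e:var}
\be^2\si_n^2\le\frac{2\ln2}\ka\qquad(1\le n\le N).
\end{equation}
If $x$ is a child of $y$ and $s\ge0$, it follows that
\begin{equation}\label{e:step}
2\,\E\Big(\frac{w(x)}{w(y)}\Big)^{1+s}=2^{-s}e^{s(1+s)\be^2\si_{|x|}^2/2}\le2^{-s(\al-s)/\ka}.
\end{equation}
From now on we fix
\[
s=\min\{1,\al/2\},\qquad p=1+s\in(1,\ka),\qquad \varrho=2^{-s(\al-s)/\ka}<1,\qquad \rho=\varrho^{1/p}.
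\]

\subsection{Moments and averaging}

\begin{lem}\label{l:mom}
For every real $q<\ka$, we have $\E (W_n^v)^q\le C$ for all $v$ and all $n\ge|v|$.
\end{lem}

\begin{proof}
Let $W_\infty$ be the limiting total mass of the binary Mandelbrot cascade whose weights are lognormal with mean $1$ and logarithmic variance $2\ln2/\ka$. The cascade martingale converges to $W_\infty$ in $L^q$ for $1\le q<\ka$ \cite{KP76}, and $W_\infty$ has finite negative moments of all orders \cite{Mol96,Liu01}.

By \eqref{e:var}, we can add an independent centered Gaussian to each $\be Y_x$ with $|x|\le n$ to raise its variance to $2\ln2/\ka$. We then continue the tree below depth $n$ with fresh increments of that variance. This represents $W_n^v$ as a conditional expectation of a copy of $W_\infty$. Conditional Jensen's inequality proves the claim for $q\notin(0,1)$. For $q\in(0,1)$ it follows from $\E W_n^v=1$.
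\end{proof}

The next lemma says that a weighted average over a deep level is close to a multiple of the partition function.

\begin{lem}\label{l:avg}
Fix $n\le N$. For each $y$ of depth $n$, let $\xi_y$ be a function of the increments strictly below $y$. Suppose that the $\xi_y$ have a common law, that of $\xi$. Then for $|v|\le n$,
\[
\E\Big|\sum_{y\succeq v,\,|y|=n}w(y)\xi_y-F(v)\,\E\xi\Big|\le C\|\xi\|_p\,2^{-|v|}\rho^{\,n-|v|}.
\]
\end{lem}

\begin{proof}
The expression inside the absolute value is $w(v)\sum_y\frac{w(y)}{w(v)}\xi_y'$, where $\xi'_y=\xi_y-W_N^y\E\xi$. The $\xi_y'$ are centered, mutually independent, and independent of the first $n$ levels. Lemma~\ref{l:mom} gives $\|\xi_y'\|_p\le C\|\xi\|_p$.

For independent centered variables and $1\le p\le2$, the von Bahr--Esseen inequality \cite{BE65} states that $\E|\sum_iU_i|^p\le2\sum_i\E|U_i|^p$. We apply it conditionally on the first $n$ levels and then use \eqref{e:step}:
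\[
\E\Big|\sum_y\frac{w(y)}{w(v)}\xi_y'\Big|^p\le C\|\xi\|_p^p\,\varrho^{\,n-|v|}.
\]
Finally, $w(v)$ is independent of this sum and has mean $2^{-|v|}$.
\end{proof}

\subsection{Estimated weights}

Let $|v|=n$. The error $\overline X_v-X_v$ in \eqref{e:est} is a centered Gaussian that depends only on the increments strictly below $v$. Its variance is
\[
\sum_{i=1}^{i_n}2^{-i}\si_{n+i}^2+2^{-i_n}\big(a(N)-a(n+i_n)\big)\le2\amx,
\]
because either $2^{i_n}\ge N$ or the last term vanishes. Since $\be^2\amx\le2\ln2$, we can write
\begin{equation}\label{e:zeta}
t(v)=w(v)\zeta_v,
\end{equation}
where $\zeta_v$ is lognormal with mean $1$ and logarithmic variance at most $4\ln2$. At a leaf, $\zeta_v=1$.

\begin{lem}\label{l:est}
Let $H_n=\sum_{|x|=n}h(x)$.
\begin{enumerate}
\item For $1\le q<\ka$ and $n\ge|v|$, we have $\big\|\sum_{z\succeq v,\,|z|=n}t(z)/w(v)\big\|_q\le C$.
\item For $n\ge1$, we have $\E|H_n-W|\le C\rho^n$.
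\item For $n\ge0$ and every $q\ge1$, we have $\|H_n/W\|_q\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
For item 1, condition on the first $n$ levels and apply Minkowski's inequality. The norm is then at most $C\|W_n^v\|_q$.

For $n\ge1$, exchanging siblings gives $H_n=\sum_{|x|=n}w(x)\zeta_x$. Item 2 is therefore a case of Lemma~\ref{l:avg}. Also, $H_n/W=(\sum_x\pi_x\zeta_x)/(\sum_x\pi_xW_N^x)$, where the probability vector $\pi_x=w(x)/W_n^\phi$ is independent of the $\zeta_x$ and the $W_N^x$. The Cauchy--Schwarz and Jensen inequalities give
\[
\E(H_n/W)^q\le\big(\E\zeta_x^{2q}\cdot\E(W_N^x)^{-2q}\big)^{1/2}\le C.
\]
For $n=0$ we have $H_0=1$, and Lemma~\ref{l:mom} applies directly.
\end{proof}

\section{The percolation sampler}\label{s:sampler}

A trial would sample exactly in proportion to $t$ if it did not discard the clusters with $S>M$. In Section~\ref{s:one} we bound the discarded mass for arbitrary weights. In Section~\ref{s:tail} we show that for the CREM it is $O(M^{-\al})$ per level, with no logarithmic loss. In Section~\ref{s:blocks} we add up the errors and costs of the blocks.

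\subsection{One trial with arbitrary weights}\label{s:one}

In this subsection the disorder is fixed, and probabilities refer to one run of $\textsc{Trial}(u,n',M)$. The letter $z$ ranges over descendants of $u$ at depth $n'$. For $x\succeq u$ with $|x|\le n'$, put
\[
r(x)=\sum_{u\preceq y\preceq x}\frac1{h(y)},\qquad Z(x)=\sum_{z\succeq x}t(z).
\]
Define also
\[
\wh t(z)=t(z)\,\Pj(S\le M\mid z\text{ open}),\qquad
D(z)=\sum_{z'}t(z')\,r(z\wedge z')=\sum_{u\preceq y\preceq z}\frac{Z(y)}{h(y)}.
\]

\begin{lem}\label{l:trial}
The trial outputs $z$ with probability $\wh t(z)/(Mh(u))$. Its expected running time is at most $CN\sum_{x\succeq u,\,|x|\le n'}h(x)/h(u)$. For every integer $q\ge1$,
\begin{equation}\label{e:loss-det}
\sum_z\big(t(z)-\wh t(z)\big)\le2^{q+1}(q+1)!\sum_zt(z)\min\Big\{1,\frac{D(z)}M\Big\}^q.
\end{equation}
\end{lem}

\begin{proof}
The opening probabilities telescope, so
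\[
\Pj(x\text{ open})=\frac1{h(u)r(x)}\le\frac{h(x)}{h(u)}.
\]
Each open vertex takes time $O(N)$. This proves the first two claims, and shows that the left side of \eqref{e:loss-det} equals $h(u)\,\E[S\one_{S>M}]$.

Write $S=S_1+S_2$, where $S_1$ collects the terms with $D(z)\le M$. If $S>M$, then either $S\le2S_2$ or $M<S\le2S_1$. Hence
\begin{equation}\label{e:split}
S\one_{S>M}\le2S_2+2^{q+1}M^{-q}S_1^{q+1}.
\end{equation}
We have $h(u)\E S_2=\sum_{D(z)>M}t(z)$. To treat $S_1$, note that given that $z_0,\dots,z_{i-1}$ are open, $z_i$ is open with probability $\max_{j<i}r(z_i\wedge z_j)/r(z_i)$. Therefore
\[
h(u)\,\E S_1^{q+1}=\sum_{\substack{z_0,\dots,z_q\\ D(z_i)\le M}}t(z_0)\prod_{i=1}^q\Big(t(z_i)\max_{j<i}r(z_i\wedge z_j)\Big).
\]
The summand equals $h(u)\Pj(\text{all }z_i\text{ open})\prod_it(z_i)r(z_i)$, so it is symmetric in $z_0,\dots,z_q$. At the price of a factor $q+1$, we may thus restrict to tuples in which $D(z_0)$ is largest. Now sum over $z_q,z_{q-1},\dots,z_1$ in this order. The sum over $z_i$ is at most $\sum_{j<i}D(z_j)\le iD(z_0)$. We obtain
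\[
h(u)\,\E S_1^{q+1}\le(q+1)!\sum_{D(z)\le M}t(z)D(z)^q.
\]
Substituting into \eqref{e:split} proves \eqref{e:loss-det}.
\end{proof}

\subsection{Tail bounds along a size-biased path}\label{s:tail}

After size-biasing, $D(z)$ will be controlled by a sum of products of independent factors. The next lemma is an upper bound of Kesten--Goldie type \cite{Kes73,Gol91} for that sum. The factors need not be identically distributed, and the bound is linear in their number.

\begin{lem}\label{l:walk}
Let $V_1,\dots,V_d$ be independent positive variables with $\E V_k^\al\le1$ and $\E V_k^s\le\varrho$. Let $\Sigma=\sum_{0\le i\le k\le d}V_{i+1}\cdots V_k$, where an empty product is $1$. Then
\[
\Pj(\Sigma>x)\le Cd\,x^{-\al}\qquad\text{for all }x\ge d^{2/s}.
\]
\end{lem}

\begin{proof}
Put $\lambda=\al/s\ge2$ and $y=x^s\ge d^2$. Let $\Psi$ be the convex function of Lemma~\ref{l:garsia} with $q=2\lambda$. Define
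\[
R_k=\sum_{i=0}^k(V_{i+1}\cdots V_k)^s,\qquad R_k^*=\max_{0\le i\le k}(V_{i+1}\cdots V_k)^s.
\]
Since $s\le1$, we have $\Sigma^s\le\sum_kR_k$. Since $R_{k+1}=1+V_{k+1}^sR_k$, Lemma~\ref{l:garsia} applies to $U_k=R_k/y$ with $\eta=1/y$. It gives
\[
\Psi(1)\,\Pj(\Sigma>x)\le\E\Psi\Big(\sum_kR_k/y\Big)\le C\sum_{k=0}^d\E\Psi(R_k/y)+C(d/y)^{2\lambda}.
\]

Now fix $k$ and reveal the factors in the order $V_k,V_{k-1},\dots$. A second application of Lemma~\ref{l:garsia}, with $\eta=0$, gives $\E\Psi(R_k/y)\le C\,\E\Psi(R_k^*/y)$. In this order, the products raised to the power $\al$ form a non-negative supermartingale starting at $1$. Hence $\Pj(R_k^*>\theta)\le\theta^{-\lambda}$ for all $\theta>0$, and
\[
\E\Psi(R_k^*/y)\le y^{-\lambda}\int_0^\infty\Psi'(\theta)\theta^{-\lambda}\,d\theta\le Cy^{-\lambda}.
\]
The integral converges because $\Psi'(\theta)\le\min\{1,2\lambda\theta^{2\lambda-1}\}$. Finally, $(d/y)^{2\lambda}\le y^{-\lambda}=x^{-\al}$.
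\end{proof}

We now average the discarded mass over the disorder.

\begin{lem}\label{l:loss}
Let $0\le n<n'=n+d\le N$ and $M\ge1$. For $|z|=n'$, define $\wh t(z)$ from $\textsc{Trial}(z[n],n',M)$. Then
\[
\E\sum_{|z|=n'}\big(t(z)-\wh t(z)\big)\le Cd\,M^{-\al}\big(1+d^CM^{-1/2}\big).
\]
\end{lem}

\begin{proof}
Let $b=\max\{1,\ka-\frac12\}$, so that $1\le b<\ka$ and $b\ge\al+\frac12$. By \eqref{e:loss-det} with $q=\lceil b\rceil$, it suffices to bound $2^{n'}\E[t(z)\min\{1,D(z)/M\}^b]$ for each fixed $z$.

Write $z_k=z[k]$ and $z_{-1}=\phi$, and let $\mathcal S$ be generated by $Y_{z_1},\dots,Y_{z_{n'}}$. Sorting the vertices of depth $n'$ by where they leave the path to $z$ gives
\[
D(z)=\sum_{n\le j\le k\le n'}\frac{w(z_k)}{w(z_{j-1})}\cdot\frac{B_k}{\Gamma_j}.
\]
Here $\Gamma_j=h(z_j)/w(z_{j-1})$, $B_k=Z(z_{k+1}^\dagger)/w(z_k)$ for $k<n'$, and $B_{n'}=\zeta_z$.

Because $h$ is computed at the sibling, the variables $\Gamma_j,B_k,\zeta_z$ are jointly independent of $\mathcal S$. By \eqref{e:zeta}, $\Gamma_j$ and $\zeta_z$ have bounded moments of every positive and negative order. By Lemma~\ref{l:est}, $B_k$ has bounded moments of every positive order below $\ka$. H\"older's inequality thus gives $\|\zeta_z^{1/b}B_k/\Gamma_j\|_b\le C$. By Minkowski's inequality,
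\[
\E[\zeta_zD(z)^b\mid\mathcal S]\le C\Sigma^b,\qquad\text{where }\ \Sigma=\sum_{(n-1)_+\le i\le k\le n'}\frac{w(z_k)}{w(z_i)}.
\]
We also have $\E[\zeta_z\mid\mathcal S]=1$. Let $\mathbb Q$ be the probability measure with density $2^{n'}w(z)$. The two bounds give
\[
2^{n'}\E\big[t(z)\min\{1,D(z)/M\}^b\big]\le C\,\E_{\mathbb Q}\min\{1,\Sigma/M\}^b.
\]

Under $\mathbb Q$ the ratios $V_k=w(z_k)/w(z_{k-1})$ are independent, and by \eqref{e:step} they satisfy the hypotheses of Lemma~\ref{l:walk}. At most $d+1$ of them occur in $\Sigma$. Therefore
\[
\E_{\mathbb Q}\min\{1,\Sigma/M\}^b\le\frac{(d+1)^{2b/s}}{M^b}+\frac{Cd}{M^b}\int_0^Mx^{b-1-\al}\,dx\le Cd^CM^{-\al-1/2}+Cd\,M^{-\al}.\qedhere
\]
\end{proof}

\subsection{Joining the blocks}\label{s:blocks}

Number the passes through the loop of Algorithm~\ref{alg:main} as stages $j=0,\dots,J-1$, and put $(m_j,M_j)=(m_1,M_1)$ for $j\ge1$. Stage $j$ starts at depth $n_j$, runs trials to depth $n_j'$, and ends at depth $n_{j+1}$. These depths are deterministic. The lengths $d_j=n_j'-n_j$ satisfy $1\le d_j\le2m_j$ and $\sum_jd_j\le2N$.

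For stage $j$ and $n_j\le|x|\le n_j'$, let $Z_j(x)$ and $G_j(x)$ be the sums of $t(z)$ and of $\wh t(z)$, respectively, over all $z\succeq x$ of depth $n_j'$. By Lemma~\ref{l:trial}, if $G_j(u)>0$, the stage moves from $u$ to a descendant $x$ of depth $n_{j+1}$ with probability $G_j(x)/G_j(u)$. Define
\[
\cE_j=\sum_{|x|=n_{j+1}}|F(x)-G_j(x)|,\qquad
\mathsf e=\frac3W\sum_j\cE_j,\qquad
\mathsf k=CN\sum_jM_j\sum_{n=n_j}^{n_j'}\frac{H_n}W,
\]
where $C$ is a large absolute constant.

\begin{lem}\label{l:couple}
For every value of the disorder, $\TV(\wh\mu,\mu)\le\mathsf e+\mathsf k/B_*$. The expected running time given the disorder is at most $\mathsf k+B_*\min\{1,\mathsf e\}$.
\end{lem}

\begin{proof}
Call a vertex $u$ of depth $n_j$ \emph{bad} if $G_j(u)<F(u)/2$. The bad vertices at this depth have total Gibbs mass at most $2\cE_j/W$. An exact sample moves from $u$ to $x$ with probability $F(x)/F(u)$. If $u$ is not bad, this law is within TV distance $\sum_{x\succeq u,\,|x|=n_{j+1}}|F(x)-G_j(x)|/F(u)$ of the law used by the algorithm.

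Ignore the time limit, and couple the algorithm with an exact sample, optimally at each stage. Declare failure as soon as they disagree or are about to start a stage at a bad vertex. The exact sample visits $u$ with probability $F(u)/W$, so failure has probability at most $\mathsf e$.

By Lemma~\ref{l:trial} and Wald's identity, a stage started at a vertex $u$ that is not bad has expected running time at most
\[
\frac{CNM_j}{G_j(u)}\sum_{x\succeq u,\,|x|\le n_j'}h(x)\le\frac{2CNM_j}{F(u)}\sum_{x\succeq u,\,|x|\le n_j'}h(x).
\]
Multiply by $F(u)/W$ and sum over $u$ and $j$. The stages started before failure thus take expected time at most $\mathsf k$. Markov's inequality now gives the first claim. The second follows because a run that fails is stopped by time $B_*$.
\end{proof}

It remains to estimate $\mathsf e$ and $\mathsf k$. Every stage after the first is averaged over many subtrees, so only the first stage has to pay for a small $\de$.

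\begin{proof}[Proof of Theorem~\ref{t:upper}]
We may assume $\ga\le1/6$ and prove the bound with $6\ga$ in place of $\ga$. Let $L=N/(\ep\de)$ and take
\begin{equation}\label{e:param}
\begin{gathered}
m_0=\lceil C_1\ln L\rceil,\qquad M_0=C_2(\ep\de)^{-1/\al}L^\ga,\\
m_1=\lceil C_1\ln(N/\ep)\rceil,\qquad M_1=C_2(N/\ep)^{1/\al},\\
B_0=C_3\big[N^2(N/\ep)^{1/\al}+N(\ep\de)^{-1/\al}L^{3\ga}\big],\qquad B_*=2B_0/\ep .
\end{gathered}
\end{equation}
The constants $C_1,C_2,C_3$ will be chosen large, in this order.

\emph{Mean error.} Let $|x|=n_{j+1}$. If $n_j'=N$, then $Z_j(x)=F(x)$. Otherwise Lemma~\ref{l:avg} with $\xi_y=\zeta_y$ gives $\E|Z_j(x)-F(x)|\le C2^{-|x|}\rho^{m_j}$. For $C_2$ large we have $d_j^C\le M_j^{1/2}$ in Lemma~\ref{l:loss}. Hence
\begin{equation}\label{e:meanerr}
\E\cE_j\le C\rho^{m_j}+Cd_jM_j^{-\al}.
\end{equation}
In particular, $\sum_{j\ge1}\E\cE_j\le CN\rho^{m_1}+CNM_1^{-\al}\le\ep/12$.

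\emph{Fluctuations.} The law of a trial does not change when $t$ and $h$ are multiplied by the same number. So for $j\ge1$ we can write $\cE_j=\sum_{|y|=n_j-1}w(y)\xi_y$, where the $\xi_y$ are identically distributed and $\xi_y$ depends only on the increments strictly below $y$. Their mean is $\E\cE_j$. Since $0\le G_j\le Z_j$, Lemmas~\ref{l:mom} and~\ref{l:est} give $\|\xi_y\|_p\le C$. As $n_j\ge m_0$, Lemma~\ref{l:avg} gives $\E|\cE_j-W\,\E\cE_j|\le C\rho^{m_0}$. Define
\[
\Delta=\cE_0+\sum_{j\ge1}|\cE_j-W\,\E\cE_j|+\sum_{m_0\le n\le N}|H_n-W|.
\]
Then $\mathsf e\le\ep/4+3\Delta/W$. By \eqref{e:meanerr} and Lemma~\ref{l:est},
\begin{equation}\label{e:Delta}
\E\Delta\le CN\rho^{m_0}+CC_2^{-\al}m_0\,\ep\de\,L^{-\al\ga}.
\end{equation}

Let $\nu=\al\ga/2$. By Lemma~\ref{l:mom} with $q=-1/\nu$, there is $c_1=c_1(\ka,\ga)$ with $\Pj(W<c_1(\ep\de)^\nu)\le\ep\de/3$. For $C_1$ and then $C_2$ large, \eqref{e:Delta} is at most $c_1(\ep\de)^{1+\nu}/36$. Thus
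\[
\E\big[(\Delta/W)\one_{W\ge c_1(\ep\de)^\nu}\big]\le\ep\de/36.
\]
It follows that
\begin{equation}\label{e:good}
\Pj(\Delta/W>\ep/12)\le2\de/3,\qquad\E\min\{1,\mathsf e\}\le\ep/2.
\end{equation}
When $\Delta/W\le\ep/12$, we have $\mathsf e\le\ep/2$, and $H_n/W\le2$ for all $n\ge m_0$.

\emph{Running time.} On that event, the stages $j\ge1$ contribute at most $CN^2M_1$ to $\mathsf k$. For stage $0$, apply Lemma~\ref{l:est} with $q=1/\ga$ and Markov's inequality. With probability at least $1-\de/3$,
\[
\sum_{n\le n_0'}H_n/W\le Cm_0\de^{-\ga}\le CC_1L^{2\ga}.
\]
For $C_3$ large, we therefore have both $\mathsf e\le\ep/2$ and $\mathsf k\le B_0$ with probability at least $1-\de$. Lemma~\ref{l:couple} then gives $\TV(\wh\mu,\mu)\le\ep$.

Lemma~\ref{l:est} with $q=1$ also gives $\E\mathsf k\le B_0$. By Lemma~\ref{l:couple} and \eqref{e:good}, the expected running time is at most $2B_0$. The running time is always at most $2B_0/\ep$.

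It remains to simplify the term $N(\ep\de)^{-1/\al}L^{3\ga}$ in $B_0$. If $1/(\ep\de)\le N$, it is at most $N^{1+1/\al+6\ga}\le N^{2+1/\al}$. Otherwise it is at most $N(\ep\de)^{-1/\al-6\ga}$.
\end{proof}

The first stage sees only the top of the tree, which allows a refinement.

\begin{cor}\label{c:top}
Let $\al\le\al'<\infty$, and suppose that $\be^2\si_n^2\le2\ln2/(1+\al')$ for all $n\le\min\{2m_0,N\}$. Then Theorem~\ref{t:upper} holds with $N(\ep\de)^{-1/\al'-\ga}$ as the second term, and with $C$ depending also on $\al'$.
\end{cor}

\begin{proof}
The proof of Lemma~\ref{l:loss} uses \eqref{e:var} only up to depth $n'$. Deeper levels enter only through the absolute bound in \eqref{e:zeta}. For stage $0$, the lemma therefore holds with $\al'$ in place of $\al$. Replace $(\ep\de)^{-1/\al}$ by $(\ep\de)^{-1/\al'}$ in $M_0$ and $B_0$. Since $M_0^{-\al'}\le C_2^{-\al}\ep\de L^{-\al\ga}$, the bound \eqref{e:Delta} still holds. Only the constant in its second term depends on $\al'$, so $C_1$ is unchanged. The rest of the proof is the same.
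\end{proof}

\section{Lower bounds for leaf algorithms}\label{s:lower}

Section~\ref{s:info} bounds the probability that a leaf algorithm outputs a path with a steep segment. We then show that the Gibbs measure gives such paths too much mass for a faster algorithm to be accurate. Section~\ref{s:bulk} does this for typical disorder, using segments in the bulk of the tree. Section~\ref{s:rare} does it for rare disorder, using one segment near the root.

\subsection{What leaf queries reveal}\label{s:info}

View the linear combinations of the increments as a Euclidean space, with covariance as the inner product. For a set $Q$ of leaves, let $\Pi_Q$ be the orthogonal projection onto the span of $\{X_v:v\in Q\}$. For an algorithm, $\Pi$ denotes this projection for the set of leaves that it ends up querying.

The first lemma is deterministic. It bounds the information in $Q$ at all precisions at once.

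\begin{lem}\label{l:elec}
If $a(n)<N$, then for every set $Q$ of leaves,
\[
\sum_{1\le|x|\le n}\|\Pi_QY_x\|^4\le\frac{\amx^3|Q|}{N-a(n)}.
\]
\end{lem}

\begin{proof}
For $|x|\le n$, let $Q_x$ be the set of leaves of $Q$ below $x$. Let $R_x$ be the least variance of $\sum_{v\in Q_x}\lambda_v(X_v-X_x)$ subject to $\sum_v\lambda_v=1$, with $R_x=\infty$ if $Q_x$ is empty. This is the effective resistance from $x$ to $Q_x$ when edges at depth $k$ have resistance $\si_k^2$. At each level below $x$, the coefficients of the increments sum to $1$, and at most $|Q_x|$ of them are nonzero. The Cauchy--Schwarz inequality gives
\begin{equation}\label{e:res}
R_x\ge\frac{N-a(|x|)}{|Q_x|}>0.
\end{equation}

For $x\ne\phi$, put $c_x=1/(\si_{|x|}^2+R_x)$. Optimizing the split between the two children gives $1/R_y=c_{y0}+c_{y1}$ for $|y|<n$. Also, $1/R_x-c_x\ge\si_{|x|}^2c_x^2$. The sum of these differences telescopes over levels, so
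\[
\sum_{1\le|x|\le n}\si_{|x|}^2c_x^2\le\sum_{|x|=n}\frac1{R_x}\le\frac{|Q|}{N-a(n)}.
\]

Now let $f=\sum_{v\in Q}\lambda_vX_v$ and $\lambda=\sum_{v\in Q_x}\lambda_v$. Then $\langle f,Y_x\rangle=\lambda\si_{|x|}^2$ and $\lambda^2\le c_x\|f\|^2$. Hence $\|\Pi_QY_x\|^2\le\si_{|x|}^4c_x$. Square this and use $\si_{|x|}^2\le\amx$.
\end{proof}

The next lemma deals with adaptivity. An algorithm cannot make a large value of $f$ much more likely on an event of its choice unless it learns something about $f$.

\begin{lem}\label{l:adapt}
Let $f$ be a linear combination of increments with variance $\si^2>0$, and let $r>1$. Let $\mathcal A$ be an event determined by the seed and the answers of a leaf algorithm. Then
\[
\Pj(f\ge r,\ \mathcal A)\le\Pb\Big(\frac{r-1}\si\Big)\big(\Pj(\mathcal A)+72\,\E\|\Pi f\|^4\big).
\]
\end{lem}

\begin{proof}
We may assume that no query is repeated, so there are at most $2^N$ of them. Let $\cG_i$ be generated by the seed and the first $i$ answers, with $\cG_i=\cG_T$ for $i\ge T$. Apply Gram--Schmidt to the queried vectors to get $e_1,e_2,\dots$, where $e_i=0$ if query $i$ is redundant or is not made. Then $c_i=\langle f,e_i\rangle$ is $\cG_{i-1}$-measurable, and $\sum_ic_i^2=\|\Pi f\|^2$.

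Let $f_i=\E[f\mid\cG_i]$, with final value $f_\infty$. By induction on $i$, the variable $f$ given $\cG_i$ is Gaussian with variance $\si^2-\sum_{j\le i}c_j^2$, and $f_i-f_{i-1}$ given $\cG_{i-1}$ is $\mathcal N(0,c_i^2)$. Since $f_i^2$ is a submartingale,
\[
\E f_\infty^4=\E\sum_i(6f_{i-1}^2c_i^2+3c_i^4)\le6\,\E\sum_ic_i^2f_i^2\le6\,\E\big[f_\infty^2\|\Pi f\|^2\big].
\]
By Cauchy--Schwarz, $\E f_\infty^4\le36\,\E\|\Pi f\|^4$. Let $\tau$ be the first $i$ with $f_i\ge1$. Doob's inequality gives $\Pj(\tau<\infty)\le36\,\E\|\Pi f\|^4$.

Write $\pi=\Pb((r-1)/\si)$. On $\{\tau=\infty\}$, the final conditional mean of $f$ is below $1$ and its conditional variance is at most $\si^2$. Thus $\Pj(f\ge r,\mathcal A,\tau=\infty)\le\pi\,\Pj(\mathcal A)$.

Next, condition on $\cG_{i-1}$ on the event $\{\tau\ge i\}$. The pair $(f_i,f)$ is distributed as a Brownian motion started from $f_{i-1}<1$, observed at time $c_i^2$ and at a time in $[c_i^2,\si^2]$. For $f_i\ge1$ and $f\ge r$ to hold, the motion must hit $1$ by time $c_i^2$ and afterwards gain at least $r-1$. By the reflection principle and the strong Markov property, this has probability at most $2\pi\,\Pj(f_i\ge1\mid\cG_{i-1})$. Summing over $i$ gives $\Pj(f\ge r,\tau<\infty)\le2\pi\,\Pj(\tau<\infty)$.
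\end{proof}

For an interval $I$ of depths, write
\[
X_I(v)=\sum_{k\in I}Y_{v[k]},\qquad\si_I^2=\sum_{k\in I}\si_k^2.
\]

\begin{cor}\label{c:steep}
Suppose that $a(n)<N$. Let $\cI$ be a family of intervals of length $\ell$ in $\{1,\dots,n\}$, with $\si_I>0$ and with thresholds $r_I>1$. Every leaf algorithm satisfies
\[
\Pj\big(X_I(\wh v)\ge r_I\text{ for some }I\in\cI\big)\le\max_{I\in\cI}\Pb\Big(\frac{r_I-1}{\si_I}\Big)\cdot\Big(|\cI|+\frac{C\,2^\ell\,\E T}{N-a(n)}\Big).
\]
\end{cor}

\begin{proof}
For each $I$ and each $v$ of depth $\max I$, apply Lemma~\ref{l:adapt} with $f=X_I(v)$ and $\mathcal A=\{v\preceq\wh v\}$. The probabilities $\Pj(\mathcal A)$ add up to $|\cI|$.

Let $x_1,\dots,x_\ell=v$ be the vertices of the segment, from top to bottom. By the triangle and H\"older inequalities,
\[
\|\Pi X_I(v)\|^4\le\Big(\sum_{i\ge1}i^{-2}\Big)^3\sum_{i=1}^\ell i^6\|\Pi Y_{x_i}\|^4.
\]
A given vertex is $x_i$ for at most $2^{\ell-i}$ pairs $(I,v)$. Since $\sum_ii^62^{-i}<\infty$, the sum of the left side over all pairs is at most $C2^\ell\sum_{1\le|x|\le n}\|\Pi Y_x\|^4$. Now apply Lemma~\ref{l:elec} to the queried set and take expectations.
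\end{proof}

\subsection{Typical disorder}\label{s:bulk}

For the rest of this section, $A,\be,K$ are fixed, $\ep,\de\in[N^{-K},\frac12]$, and $N$ is large. Let $G_I=X_I(0\cdots0)/\si_I$, which is a standard Gaussian. The next lemma turns a suitable family of intervals into a lower bound.

\begin{lem}\label{l:test}
Fix $0<x_0<x_1<1$ with $A(x_1)<1$, and fix $C_*\ge1$. Let $\cI$ be a family of intervals in $[x_0N,x_1N]$ with $k$ distinct lengths. Suppose that $z\asymp\sqrt{\ln N}$, that $8C_*\ep\le|\cI|\,\Pb(z)\le C\ep$, and that every $I\in\cI$ satisfies $\si_I\asymp z$ and
\begin{equation}\label{e:overlap}
\sum_{I'\in\cI:\ I'\cap I\ne\emptyset}\Pj(G_I\ge z,\ G_{I'}\ge z)\le C_*\Pb(z).
\end{equation}
Then every $(\ep,\frac12)$-accurate leaf algorithm satisfies
\[
\ep\le C\,\frac{\E T}N\,k\,\Pb(z)\max_{I\in\cI}2^{|I|}e^{-\be\si_Iz-\be^2\si_I^2/2}.
\]
\end{lem}

\begin{proof}
Let $r_I=\be\si_I^2+z\si_I$, and let $E$ be the random set of leaves $v$ with $X_I(v)\ge r_I$ for some $I\in\cI$.

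We first show that $\mu(E)$ is large. Let $n=\lceil x_0N\rceil-1$. Then $W\mu(E)=\sum_{|y|=n}w(y)\xi_y$, where $\xi_y=\sum_{v\in E,\,v\succeq y}w(v)/w(y)$. The variable $\xi_y$ depends only on the increments strictly below $y$, and $0\le\xi_y\le W_N^y$. Weighting by $w(v)$ shifts the mean of $X_I(v)$ to $\be\si_I^2$, so $\E\xi_y=\Pj(\max_IG_I\ge z)$.

The number of $I$ with $G_I\ge z$ has mean $\lambda=|\cI|\Pb(z)$. By \eqref{e:overlap}, its second moment is at most $\lambda^2+C_*\lambda$. Hence
\[
\E\xi_y\ge\frac\lambda{\lambda+C_*}\ge\frac{8\ep}{8\ep+1}\ge\frac{8\ep}5.
\]
Lemma~\ref{l:avg} gives $\E[W\,|\mu(E)-\E\xi_y|]\le Ce^{-cN}$, and Lemma~\ref{l:mom} gives $\Pj(W<1/N)\to0$. Since $\ep\ge N^{-K}$, we have $\mu(E)\ge3\ep/2$ with probability $1-o(1)$. An $(\ep,\frac12)$-accurate algorithm thus has $\wh\mu(E)\ge\ep/2$ with probability at least $1/4$. Therefore $\Pj(\wh v\in E)\ge\ep/8$.

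On the other hand, Lemma~\ref{l:gauss} and $\si_I\asymp z$ give
\[
\Pb\Big(\frac{r_I-1}{\si_I}\Big)=\Pb\Big(z+\be\si_I-\frac1{\si_I}\Big)\le C\,\Pb(z)\,e^{-\be\si_Iz-\be^2\si_I^2/2}.
\]
Apply Corollary~\ref{c:steep} to each of the $k$ lengths, noting that $N-a(\lfloor x_1N\rfloor)\ge cN$. The terms that do not involve $\E T$ add up to $o(\lambda)=o(\ep)$. The remaining terms give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}, part 1]
For the upper bound, take $\ga=1/(K+1)$ in Theorem~\ref{t:upper}. When $\de\ge1/N$, the second term there is at most the first. We prove the lower bounds for $\de=\frac12$, so they hold for all $\de\le\frac12$.

\emph{Slope $\amx$ on an interval.} Choose $[x_0,x_1]$ in the interior of that interval. Define $z$ by $e^{-z^2/2}=C'\ep/N$, where $C'$ is a constant to be chosen. Let $\cI$ consist of all intervals in $[x_0N,x_1N]$ with
\[
z/\al\le\be\si_I\le z/\al+1.
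\]
Here $\si_I^2=\amx|I|$. There are $k\asymp z$ lengths, each of order $z^2$, and $|\cI|\asymp Nz$. (Using only one length would lose a power of $\ln N$.)

Suppose that $I,I'$ intersect, with $|I\setminus I'|=d_1$ and $|I'\setminus I|=d_2$. Put $d=d_1+d_2$. The correlation of $G_I$ and $G_{I'}$ is
\[
\sqrt{(1-d_1/|I|)(1-d_2/|I'|)}\le1-cd/z^2.
\]
By Lemma~\ref{l:gauss}, $\Pj(G_I\ge z,G_{I'}\ge z)\le\Pb(z)e^{-cd}$. Given $I$ and $d\ge1$, there are at most $4d$ such intervals $I'$. So \eqref{e:overlap} holds with a constant $C_*$ that does not depend on $C'$. Also $|\cI|\Pb(z)\asymp Ne^{-z^2/2}=C'\ep$, with implied constants independent of $C'$. Thus Lemma~\ref{l:test} applies when $C'$ is large.

Since $2^{|I|}=e^{\ka\be^2\si_I^2/2}$, we have
\[
2^{|I|}e^{-\be\si_Iz-\be^2\si_I^2/2}=\exp\Big(\frac\al2\Big(\be\si_I-\frac z\al\Big)^2-\frac{z^2}{2\al}\Big)\le Ce^{-z^2/(2\al)}.
\]
Also $k\Pb(z)\asymp e^{-z^2/2}$. Lemma~\ref{l:test} gives $\ep\le C(\ep/N)^{1+1/\al}\,\E T/N$, that is, $\E T\ge cN^2(N/\ep)^{1/\al}$.

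\emph{General $A$.} Fix a small $\ga>0$. The constants in $O(\ga)$ below do not depend on $\ga$. By the definition of $\amx$, there is an interval $[x_0,x_1]$ on which the average slope of $A$ exceeds $(1-\ga/2)\amx$. Remove any final part on which $A=1$, and then shrink the interval slightly. This arranges $x_0>0$ and $A(x_1)<1$.

Define $z$ by $e^{-z^2/2}=\ep N^{\ga-1}$, and let $\ell=\lceil z^2/(\al^2\be^2\amx)\rceil$. Cut $[x_0N,x_1N]$ into disjoint intervals of length $\ell$. All of them have $\si_I^2\le\amx\ell$. By Markov's inequality, at least $cN/\ell$ of them have $\si_I^2\ge(1-\ga)\amx\ell$. We have $\Pb(z)\le\ep$, while $N\Pb(z)/(\ell\ep)\to\infty$. So we can select from these a family $\cI$ with $8\ep\le|\cI|\Pb(z)\le9\ep$.

Lemma~\ref{l:test} applies with $k=C_*=1$. For $I\in\cI$,
\[
2^\ell e^{-\be\si_Iz-\be^2\si_I^2/2}\le C\exp\Big(\frac{\ka z^2}{2\al^2}-(1-\ga)\Big(\frac{z^2}\al+\frac{z^2}{2\al^2}\Big)\Big)\le e^{-z^2/(2\al)}N^{O(\ga)}.
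\]
Hence $\E T\ge N^{2-O(\ga)}(N/\ep)^{1/\al}$ for large $N$. Since $\ga$ was arbitrary, the claim follows.
\end{proof}

\subsection{Rare disorder}\label{s:rare}

With small probability, one steep segment near the root carries Gibbs mass larger than $\ep$. We bound this probability from below by planting the segment, using a change of measure along a path as in \cite{Lyo97}.

\begin{proof}[Proof of Theorem~\ref{t:sharp}, part 2]
Since $A$ has initial slope $a_0$, we have $\si_n^2=a_0+o(1)$ uniformly for $n=O(\ln N)$. In the range considered, $m_0=O(\ln N)$. So for large $N$, Corollary~\ref{c:top} applies with any fixed $\al'\in[\al,\al_0)$, and with $\al'=\al$ if $\al_0=\al$. This proves the upper bound.

The first term of the lower bound was proved in Section~\ref{s:bulk}. In particular, $\E T\ge N$ for every accurate algorithm. The first term dominates if $a_0=0$ or $\de\ge1/N$, so assume that $a_0>0$ and $\de<1/N$.

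Fix $0<\ga<1/(2\ka_0)$, and put $b=\be^2a_0/2=\ln2/\ka_0$. Define $R$ by $R^{\al_0}=N^{-2\ka_0\ga}/(\ep\de)$, so that $\ln R\asymp\ln N$. Let
\[
k_0=\Big\lceil\frac{\ln(R/\ep)}{\al_0b}\Big\rceil,\qquad
\ell=\Big\lceil\frac{\ln R}{\al_0b}\Big\rceil,\qquad
k_1=k_0+\ell,\qquad
k_2=k_1+\Big\lceil\frac{\ga\ln N}{\al_0b}\Big\rceil.
\]
Let $I=\{k_0+1,\dots,k_1\}$ and $r=(1-\ga)\ka_0\be\si_I^2$. Let $E$ be the set of leaves $v$ with $X_I(v)\ge r$.

\emph{The planted measure.} Put $\theta_n=\be$ for $n\le k_0$, and $\theta_n=\ka_0\be$ for $k_0<n\le k_2$. Under $\Pj^*$, choose a uniformly random vertex $v^*$ of depth $k_2$, and shift each $Y_{v^*[n]}$ by $\theta_n\si_n^2$. The law of the disorder under $\Pj^*$ has density
\[
\Lambda=\sum_{|v|=k_2}w^*(v),\qquad\text{where }\ w^*(v)=\prod_{n=1}^{|v|}\tfrac12e^{\theta_nY_{v[n]}-\theta_n^2\si_n^2/2}.
\]
Along the path to $v^*$, the increments of $\ln w$ and of $\ln w^*$ have mean $-\al_0b+o(1)$ up to depth $k_0$. After depth $k_0$, their means are $\al_0b+o(1)$ and $\ka_0\al_0b+o(1)$, respectively. They are independent and have bounded variances. By Kolmogorov's inequality, with $\Pj^*$-probability $1-o(1)$ we have $X_I(v^*)\ge r$ and
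\begin{gather*}
\max_{n\le k_1}w(v^*[n])\le N^{o(1)},\qquad w(v^*)=\ep N^{\ga+o(1)},\\
\max_{n\le k_2}w^*(v^*[n])\le N^{o(1)}\max\Big\{1,\frac\ep R(RN^\ga)^{\ka_0}\Big\}=\frac{N^{-\ka_0\ga+o(1)}}\de.
\end{gather*}

Given the path and its increments, all other increments have their original law. The conditional mean of $W-F(v^*[k_1])$ is then at most $\sum_{n<k_1}w(v^*[n])$, and that of $\Lambda$ is at most $\sum_{n\le k_2}w^*(v^*[n])$. By Markov's inequality and the negative moments in Lemma~\ref{l:mom}, with $\Pj^*$-probability $1-o(1)$ we also have
\[
W-F(v^*[k_1])\le N^{o(1)},\qquad F(v^*)\ge\ep N^{\ga-o(1)},\qquad\Lambda\le\frac1{4\de}.
\]
On these events all leaves below $v^*[k_1]$ lie in $E$. Hence $\mu(E)\ge6\ep\,\mu(E^c)$, which implies $\mu(E)\ge3\ep/2$. Consequently
\[
\Pj\big(\mu(E)\ge3\ep/2\big)\ge4\de\cdot\Pj^*\Big(\mu(E)\ge3\ep/2,\ \Lambda\le\frac1{4\de}\Big)\ge2\de.
\]

\emph{The algorithm.} An $(\ep,\de)$-accurate algorithm therefore has $\wh\mu(E)\ge\ep/2$ with probability at least $\de$. So $\Pj(\wh v\in E)\ge\ep\de/2$.

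We have $\Pb((r-1)/\si_I)\le2^{-\ka_0\ell}N^{O(\ga)}$ and $2^{-\al_0\ell}\le R^{-\ka_0}$. Apply Corollary~\ref{c:steep} with $\cI=\{I\}$ and $n=k_1$, and use $\E T\ge N$. This gives
\[
\frac{\ep\de}2\le N^{O(\ga)}R^{-\ka_0}\,\frac{\E T}N=N^{O(\ga)}(\ep\de)^{1+1/\al_0}\,\frac{\E T}N.
\]
Thus $\E T\ge N^{1-O(\ga)}(\ep\de)^{-1/\al_0}$, and $\ga$ can be taken arbitrarily small.
\end{proof}

\section{Conclusion}

For Lipschitz $A$ and $\be<\bmin$, the CREM can be sampled in TV distance in polynomial time from its Hamiltonian alone. When $\ep$ and $\de$ are at least inverse polynomial in $N$ and $A$ has an initial slope, two numbers govern the cost. The maximal slope of $A$ determines the cost for typical disorder, and the initial slope determines the cost of a small failure probability. In this range the polynomial dependence on $1/\ep$ is necessary for every leaf algorithm.

Several questions are not settled here. When the maximal slope is attained only at isolated points, we have not identified the factor $N^{o(1)}$. Our lower bounds do not cover superpolynomially small $\ep$ or $\de$. Our bound on the worst-case running time exceeds the bound on the expected time by a factor $1/\ep$, and we have not shown that this factor can be removed. Finally, we have kept $\be$ fixed, and it would be interesting to follow the leaf-query cost as $\be$ approaches $\bmin$ with $N$.

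\appendix

\section{Calculations}\label{s:calc}

\begin{lem}[Gaussian tails]\label{l:gauss}
For $z\ge1$, we have $\Pb(z)\asymp e^{-z^2/2}/z$. For $z'\ge z\ge0$, we have $\Pb(z')\le\Pb(z)e^{-(z'^2-z^2)/2}$. If $G,G'$ are jointly Gaussian standard variables with correlation $\omega\in[0,1]$, then for $z\ge0$,
\[
\Pj(G\ge z,\ G'\ge z)\le\Pb(z)\,e^{-z^2(1-\omega)/4}.
\]
\end{lem}

\begin{proof}
The first two claims follow from $\Pb(z)e^{z^2/2}=(2\pi)^{-1/2}\int_0^\infty e^{-zy-y^2/2}\,dy$. For the third, the probability is at most $\Pj(G+G'\ge2z)=\Pb\big(z\sqrt{2/(1+\omega)}\big)$. Now apply the second claim.
\end{proof}

The last lemma is a form of Garsia's convex function inequality \cite{Gar73}.

\begin{lem}\label{l:garsia}
Let $q\ge2$ and $\Psi(y)=y^q/(1+y)^{q-1}$. Let $U_0,\dots,U_d$ be non-negative, integrable and adapted to a filtration $(\cG_k)$. Suppose that $\E[U_{k+1}\mid\cG_k]\le\varrho U_k+\eta$, where $0\le\varrho<1$ and $\eta\ge0$. Then
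\[
\E\Psi\Big(\sum_kU_k\Big)\le C(q,\varrho)\Big(\E\Psi\big(\max_kU_k\big)+\Psi(d\eta)\Big).
\]
\end{lem}

\begin{proof}
Differentiation gives $\Psi''(y)=q(q-1)y^{q-2}/(1+y)^{q+1}\ge0$, as well as $\Psi(0)=\Psi'(0)=0$, $\Psi'\le1$ and $y\Psi'(y)\le q\Psi(y)$. The last inequality implies $\Psi(\theta y)\le\theta^q\Psi(y)$ for $\theta\ge1$.

Let $S=\sum_kU_k$ and $\Gamma=(\max_kU_k+d\eta)/(1-\varrho)$. For $y>0$, let $\tau$ be the first $k$ with $U_0+\dots+U_k>y$. On $\{\tau\le d\}=\{S>y\}$, we have $S-y\le\sum_{k\ge\tau}U_k$. The conditional mean of this sum given $\cG_\tau$ is at most $(U_\tau+d\eta)/(1-\varrho)\le\Gamma$. Hence
\[
\E(S-y)_+\le\E[\Gamma\one_{S>y}].
\]
Integrating against $\Psi''(y)\,dy$ gives $\E\Psi(S)\le\E[\Gamma\Psi'(S)]$. By considering separately the cases $S\ge2q\Gamma$ and $S<2q\Gamma$, we get
\[
\Gamma\Psi'(S)\le\tfrac12\Psi(S)+\tfrac12\Psi(2q\Gamma).
\]
Since $\E\Psi(S)\le\E S<\infty$, it follows that $\E\Psi(S)\le\E\Psi(2q\Gamma)$. The growth bound on $\Psi$ completes the proof.
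\end{proof}

\end{document}
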